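# ASSESSING THE BEST BOX APPROXIMATION OF A LEVEL SET WITH A DIMENSION-FREE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partition-based methods approximate a quantile level set of a noisy black-box function by a few boxes. We ask how well any such method could do on a given function, over all axis-parallel cuts and all pruning decisions. For an arbitrary measurable function on an $n$-dimensional hyper-rectangle, we estimate the entire tradeoff between the volume of $s$ remaining boxes and the volume of the level set that they contain. The number of sample points is polynomial in $s$ and $1/\epsilon$ and does not depend on $n$. The additive error is $2\epsilon$ plus the volume of a band around the target threshold, which is determined by $\epsilon$ and the accuracy of the replicated evaluations. A second implementation constructs the boxes, in time nearly quadratic in $n$ for fixed $s$ and $\epsilon$. We also prove that construction needs $\Omega(n)$ evaluations, that assessment from independent uniform points needs $\Omega(\sqrt n)$, and that time polynomial in both $n$ and $1/\epsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

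## 1 INTRODUCTION

A box of good solutions tells a designer how far each variable may move independently of the others. Probabilistic branch and bound (PBnB) was introduced to supply such boxes when the objective is a noisy black box (Zabinsky, Wang, Prasetio, Ghate, and Yen 2011). Its target is the best $\delta$-fraction of the feasible region. It branches and prunes, and judges what remains by its *concentration* of desired solutions and its *margin* of undesired ones.

The analysis of PBnB starts from a dimension-free fact: $\lceil\ln\alpha/\ln(1-\delta)\rceil$ uniform points contain a desired solution with probability at least $1-\alpha$. That fact concerns a single point. It does not tell us whether a poor remaining region is the fault of the partitioning scheme or of the function. Zabinsky et al. close by asking about better partitioning schemes and other sampling distributions.

We prove a dimension-free result for regions. Consider every region of at most $s$ boxes that branching and pruning could leave, with arbitrary cut positions and any number of pruned subregions. Our procedure, *probabilistic screen-and-peel* (PSP), estimates all the attainable combinations of volume and captured level set from $\mathrm{poly}(s/\epsilon)$ sample points. It assumes no smoothness or sparsity, and it does not assume that a good approximation exists. Every sample point is uniformly distributed, and all can be drawn in advance. The gain comes from the dependence between them.

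Later partition-based methods control the misclassified volume or use surrogate models (Huang and Zabinsky 2013, Pedrielli et al. 2021). Cuts have been chosen from data by greedy peeling (Friedman and Fisher 1999) and by fitting trees (Lu, Zhou, and Osorio 2021). Under Hölder smoothness, the worst-case cost of level set approximation is exponential in $n$ (Bachoc, Cesari, and Gerchinovitz 2021). The standard way to compete with the best $s$ boxes is to fit them exhaustively to an independent sample, which uses a number of points linear in $n$ and time exponential in $n$. Black, Mazumdar, Saha, and So (2026) study label queries when the labels are exactly given by boxes.

The closest results come from property testing. Kearns and Ron (2000) give relaxed tests for decision trees in low dimension, and Blum and Hu (2018) estimate the distance to unions of intervals on the line. On the uniform Boolean cube, distance to functions of few variables can be estimated at a cost independent of $n$ (De, Mossel, and Neeman 2019, Iyer, Tal, and Whitmeyer 2021). That approach applies to Boolean boxes, since a subcube of volume $\epsilon$ restricts only $\log_2(1/\epsilon)$ variables. It does not apply to continuous ones. For $f(x)=\max_i|x_i-1/2|$ on $[0,1]^n$, the level set is a single box that trims about $\ln(1/\delta)/n$ from *every* variable. We know of no earlier dimension-free bound, even for one continuous box. An analogous question for quantum product states is studied by Bakshi et al. (2024) and by Bao, Helsen, and Nguyen (2026), who also group coordinates by color.

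PSP uses several known ideas:

- one-at-a-time effects (Morris 1991), and the removal of cuts that have little influence after smoothing (Blanc, Lange, Qiao, and Tan 2022);
- guessing the labels of a small sample, one block of variables at a time (Goldreich, Goldwasser, and Ron 1998; see also Arora, Karger, and Karpinski 1999), and the approachability argument of Blackwell (1956);
- hashing (Charikar, Chen, and Farach-Colton 2002), and learning about variables without identifying them (Diakonikolas et al. 2007).

The main new steps confine all cuts to boundary layers of bounded total width, and then examine these layers without learning their variables or their scales.

Theorem 7 is the dimension-free result. Theorem 8 constructs the regions, and Corollary 9 treats discrete and mixed domains under the symmetric difference criterion. Theorem 10 gives three lower bounds. Section 2 states the problem and the procedure, Section 3 analyzes it, Section 4 proves the lower bounds, and Section 5 concludes.

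## 2 PROBABILISTIC SCREEN-AND-PEEL

Rescale the feasible region to $S=[0,1]^n$, with volume $\nu$. The objective $f:S\to\mathbb R$ is measurable and is observed through independent simulation runs $g(x,\xi_x)$. The target threshold and target set are

$$y(\delta)=\inf\{y:\nu(f\le y)\ge\delta\},\qquad L=\{x\in S:f(x)\le y(\delta)\}.$$

Fix $0<\alpha<1$, an accuracy $0<\epsilon<\min(\delta,1-\delta)/2$, and a resolution $\eta\ge0$. Our only assumption on the noise is that $R$ replications give an estimate $\hat g(x)$ such that, for uniform $X$,

$$P\big(|\hat g(X)-f(X)|>\eta\big)\le\epsilon.\tag{1}$$

The sample mean serves for centered noise of bounded variance. The sample median serves for symmetric noise whose mass in $[-\eta,\eta]$ is bounded below. Define the *unresolved volume*

$$\omega=\nu\{x:y(\delta-2\epsilon)<f(x)\le y(\delta+2\epsilon)+4\eta\}.\tag{2}$$

For example, suppose the noise is centered with variance at most $\sigma^2$ and $f(X)$ has density at most $\bar p$. Then $\eta=\epsilon/\bar p$ and $R=\lceil\sigma^2\bar p^2/\epsilon^3\rceil$ satisfy (1), and $\omega\le8\epsilon$.

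A *box* is a product of intervals, called its sides. A *system* is a list of $s$ boxes, some possibly empty. A family of nonempty boxes is *separable* if it has at most one member, or if an axis-parallel cut splits no box and divides the family into two nonempty separable families. These are exactly the families that branching and pruning can leave, because each cell can be trimmed down to its box once the boxes are separated.

Fix one of three types of system: those whose nonempty boxes are separable, are disjoint, or are unrestricted. All results hold for each type. Let $\mathcal R_s$ be the class of unions of systems of the chosen type. We use two properties.

- **(P1)** The type is preserved by shrinking or emptying boxes and by permuting variables.
- **(P2)** If all $s$ sides in one variable share a point, they may be replaced by arbitrary intervals.

Property (P2) holds because such a variable cannot separate any two boxes.

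The object to be estimated is the *attainable set*

$$\mathcal K_s=\{(\nu(A),\,\nu(A\cap L)):A\in\mathcal R_s\}\subset\mathbb R^2.$$

A pair $(v,u)$ has concentration $u/v$, margin $v-u$, and symmetric difference $\nu(A\triangle L)=\nu(L)+v-2u$. Distances between pairs are Euclidean. The Hausdorff distance between two sets is at most $r$ when every point of either set is at distance at most $r$ from the other.

We describe a system by its *profiles* $\phi_i:[0,1]\to\{0,1\}^s$, where the $l$th component of $\phi_i$ indicates the $i$th side of box $l$. With $\wedge$ denoting componentwise minimum, its union is

$$A(\phi)=\Big\{x:\bigwedge_i\phi_i(x_i)\ne0\Big\}.$$

Define *collars* and *bands* by

$$C(b)=[0,b/2]\cup[1-b/2,1],\qquad D_j=C(2^{-j})\setminus C(2^{-j-1}),\quad j\ge0.$$

A profile is *$b$-local* if it equals the all-ones vector $\mathbf 1$ outside $C(b)$. Every profile is $1$-local.

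Step 0 below computes a threshold $\hat y$. Put $h(x)=P(\hat g(x)\le\hat y)$, with $\hat y$ held fixed. Put $H(x)=E\,h(x')$, where $x'$ is obtained by redrawing each coordinate of $x$ uniformly, independently with probability $\rho$. One sample point, replicated $R$ times, yields a Bernoulli observation with mean $h(x)$, or one with mean $H(x)$. Write $z[i\to t]$ for $z$ with coordinate $i$ replaced by $t$, and similarly for sets of coordinates. The *effect* of this replacement is

$$\Delta_i(z,t)=H(z[i\to t])-H(z).$$

Let $\zeta=c\epsilon^3$ for a sufficiently small absolute constant $c$, and set

$$\rho=\frac\zeta s,\qquad \Lambda=1+s\ln\frac s\zeta,\qquad K=2^{\lceil\log_2(\Lambda/\zeta)\rceil},\qquad n_1=\Big\lceil\frac{5\Lambda^2}{\zeta^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{n_1^2}{\rho\zeta^2}\Big\rceil,$$

$$B=\frac{n_0+2K^4/\rho}{\zeta},\qquad b_0=\frac{\zeta^2}B,\qquad T=\Big\lceil\Big(\frac B{b_0\zeta}\Big)^2\Big\rceil,\qquad J=\Big\lceil\log_2\frac n\zeta\Big\rceil.$$

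Let $m$ be the least positive integer with $s\ln(m+1)/m\le b_0^2$. Apart from $J$, these parameters and their reciprocals are polynomially bounded in $s/\epsilon$.

We first state PSP with exact values of $H$. Section 3 gives two implementations that use only simulation runs.

**Probabilistic Screen-and-Peel (PSP)**

**Step 0: Initialize.** Compute $\hat g$ at $\lceil\ln(4/\alpha)/(2\epsilon^2)\rceil$ independent uniform points. Let $\hat y$ be their empirical $\delta$-quantile plus $2\eta$. Draw the following independently and uniformly, generating them when needed:

- base points $Z^{0,r}\in S$ for $r\le K$, and $Z^{k,r}\in S$ for $1\le k\le T$ and $r\le m$;
- for each variable $i$ and each $j\ge0$, screening probes $t_{ijr}\in D_j$ for $r\le K$, and fitting probes $u_{ijr}\in C(2^{-j})$ for $r\le m$;
- colors $c_i\in\{1,\dots,T\}$, and thresholds $\theta\in[1/K,2/K]$ and $\theta_{kr}\in[0,1]$.

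**Step 1: Screen.** Band $j\le J$ of variable $i$ *fires* if $|\Delta_i(Z^{0,r},t_{ijr})|>\theta$ for some $r$. Set the *width* $b_i=1$ for $i\le n_0$. For $i>n_0$, set $b_i=\min(1,K2^{-j})$ for the least firing $j$, and $b_i=0$ if no band fires. Call $i$ *wide* if $b_i>b_0$ and *narrow* if $0<b_i\le b_0$.

**Step 2: Observe.** For each narrow $i$, with $b_i=2^{-j}$ and $c_i=k$, put $u_{ir}=u_{ijr}$ and

$$o_{ir}=1\{H(Z^{k,r}[i\to u_{ir}])>\theta_{kr}\},\qquad r\le m.$$

**Step 3: Peel.** A *guess* $\gamma$ specifies, for each color $k$:

- a profile $\psi_k$ whose sides are empty or are closed intervals with endpoints in $T^{-1}\mathbb Z$;
- a vector $\lambda_k\in[-1,1]^2\cap T^{-1}\mathbb Z^2$;
- labels $e_{k1},\dots,e_{km}\in\{0,1\}^s$.

For each guess, form a system as follows. A variable of width zero receives $\mathbf 1$. A wide variable of color $k$ receives $\psi_k$. A narrow variable $i$ of color $k$ receives a $b_i$-local profile $\varphi$ maximizing

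$$\hat\Phi_i(\varphi)=\frac1m\sum_{r=1}^m\langle\lambda_k,(1,o_{ir})\rangle\,1\{\varphi(u_{ir})\wedge e_{kr}\ne0\}.\tag{3}$$

It suffices to try closed sides with endpoints among the probes, $b_i/2$ and $1-b_i/2$. Break ties by probe indices. Let $A_\gamma$ be the resulting union, and call $\gamma$ *admissible* if the system has the prescribed type.

**Step 4: Test.** Let $\Gamma$ be the set of guesses. Draw $N_0=\lceil120\epsilon^{-2}\ln(80|\Gamma|)\rceil$ fresh uniform test points $x$, each with a Bernoulli observation $O$ of mean $h(x)$. For each admissible $\gamma$, output the average $\hat V_\gamma$ of $(1,O)\,1\{x\in A_\gamma\}$.

Note that $\ln|\Gamma|$ and $N_0$ are polynomial in $s/\epsilon$. All sides of variables that are not wide contain $1/2$. By (P1) and (P2), admissibility therefore depends only on the guess and the multiset of colors of the wide variables.

## 3 PERFORMANCE ANALYSIS FOR PSP

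We first show that PSP is accurate when $H$ is known (Proposition 4). We then reproduce its output from a dimension-free sample (Lemmas 5 and 6), which leads to the main results in Theorems 7 and 8. All implied constants are absolute.

**Lemma 1** *Under (1), with probability at least $1-\alpha/2$ we have $\int|h-1_L|\,d\nu\le\omega+\epsilon$.*

*Proof.* Let $y_\pm=y(\delta\pm2\epsilon)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $\hat g(X)$ is uniformly accurate to $\epsilon$ with probability at least $1-\alpha/2$. By (1), it is then at least $\delta$ at $y_++\eta$ and less than $\delta$ at every point below $y_--\eta$. Hence $y_-+\eta\le\hat y\le y_++3\eta$. Outside the set in (2), an estimate within $\eta$ of $f(x)$ therefore classifies $x$ correctly. Apply (1) once more. ∎

From now on we condition on $\hat y$, so that $h:S\to[0,1]$ is a fixed measurable function. Write

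$$V_h(A)=\Big(\nu(A),\int_Ah\Big),\qquad V(A)=\Big(\nu(A),\int_AH\Big),\qquad V(\phi)=V(A(\phi)).$$

The next lemma shows that smoothing barely changes integrals over boxes, and that it makes effects nearly additive within random groups.

**Lemma 2** *Let $Z,Y$ be independent and uniform on $S$. Write $\Delta_i=\Delta_i(Z,Y_i)$ and $\Delta_G=H(Z[G\to Y])-H(Z)$.*

*(a) For every union $A$ of $s$ boxes, $\|V(A)-V_h(A)\|\le\zeta$.*

*(b) $\sum_iE\Delta_i^2\le1/\rho$ and $E(\sum_i\Delta_i)^2\le1/\rho^2$.*

*(c) If the variables are assigned independently and uniformly to $M$ groups, independently of $(Z,Y)$, then*

$$E\sum_G\Big(\Delta_G-\sum_{i\in G}\Delta_i\Big)^2\le\frac1{M\rho^2}.$$

*Proof.* A uniform point $X$ and its partial redraw $X'$ are exchangeable. Thus $|\int_A(H-h)|\le P(X\in A,\,X'\notin A)$. A box with sides $I_i$ and volume $v$ contributes at most

$$v\rho\sum_i(1-|I_i|)\le\rho v\ln(1/v)\le\rho.$$

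This proves (a).

Use the Hoeffding decomposition $h=\sum_Uh_U$, where $h_U$ depends only on the variables in $U$ and integrates to zero in each of them. Then $\sum_U\|h_U\|_2^2\le1$ and $H_U=(1-\rho)^{|U|}h_U$. The functions $H_U(Z[U'\to Y])$, indexed by the pairs $U'\subseteq U$, are mutually orthogonal. Consequently

$$\sum_iE\Delta_i^2=\sum_U2|U|\,\|H_U\|_2^2,\qquad E\Big(\sum_i\Delta_i\Big)^2=\sum_U(|U|+|U|^2)\|H_U\|_2^2.$$

Since $2ke^{-2\rho k}\le1/\rho$ and $2k^2e^{-2\rho k}\le1/\rho^2$, part (b) follows.

For (c), let $k=|U\cap G|$. The contribution of $H_U$ to the expected square for $G$ is zero if $k\le1$. Otherwise it is

$$\big(1+k+(k-1)^2\big)\|H_U\|_2^2\le2k(k-1)\|H_U\|_2^2.$$

The expected sum of $k(k-1)$ over the groups is $|U|(|U|-1)/M$, which gives (c). ∎

Let $b_i^-$ and $b_i^+$ be the widths obtained in Step 1 with $\theta=2/K$ and $\theta=1/K$, respectively. Thus $b_i^-\le b_i\le b_i^+$. We now show that these collars have bounded total width and yet contain all the cuts we need.

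**Lemma 3** *We have $E\sum_ib_i^+\le\zeta B$. For each fixed $A\in\mathcal R_s$ there is a system $\phi'$ of the prescribed type, depending on $b^-$, such that each $\phi_i'$ is $b_i^-$-local and $E\|V(\phi')-V(A)\|=O(\zeta)$.*

*Proof.* At threshold $1/K$, band $j$ of variable $i$ fires with probability at most $K^3E[\Delta_i^2\mid Y_i\in D_j]$. It contributes width at most $K2^{-j}=2K|D_j|$. The bands are disjoint, so Lemma 2(b) gives $E\sum_ib_i^+\le n_0+2K^4/\rho=\zeta B$.

If $n\le n_0$, every system is local and we are done. Suppose $n>n_0$. Replace each box of $A$ with volume below $\zeta/s$ by $\emptyset\times[0,1]^{n-1}$, and call the resulting system $\phi$. This changes $V$ by at most $2\zeta$.

Let $\ell_i$ be one minus the length of the shortest side in variable $i$. Since $1-t\le\ln(1/t)$, we have $\sum_i\ell_i\le\Lambda$. Let $a_i$ be the least element of $\{0\}\cup\{2^{-j}:j\ge0\}$ that is at least $\min(1,2\ell_i)$. Then $\phi_i$ is $a_i$-local and $\sum_ia_i\le4\Lambda$.

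*Detaching variables from $H$.* Put $\mu_i(t)=E|\Delta_i(Z,t)|$. For a set $F$ of variables and independent uniform points $X,X'$, define

$$V^F(\phi)=E\big[(1,H(X))\,1\{X[F\to X']\in A(\phi)\}\big].$$

For any system whose profiles are $a_i$-local, we claim that

$$\|V(\phi)-V^F(\phi)\|\le\sum_{i\in F}\int_{C(a_i)}\mu_i(t)\,dt.\tag{4}$$

The first components agree. For the second, replace the variables of $F$ one at a time. When replacing $i$, let $\chi$ be the conjunction of the other profiles at their current arguments, and put

$$\iota(t)=1\{\phi_i(t)\wedge\chi\ne0\}-1\{\chi\ne0\}.$$

Exchanging $X_i$ and $X_i'$ shows that the change equals

$$E\big[H(X)(\iota(X_i)-\iota(X_i'))\big]=E\big[(H(X)-H(X[i\to X_i']))\,\iota(X_i)\big].$$

Since $|\iota|\le1_{C(a_i)}$, (4) follows.

By Lemma 2(b) and Cauchy–Schwarz, $\sum_{i\le n_0}\int_0^1\mu_i\le\sqrt{n_0/\rho}$. Hence some set $F_0$ of $n_1$ of these variables satisfies $\sum_{i\in F_0}\int_0^1\mu_i\le\zeta$. Take

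$$F=F_0\cup\{i:a_i>b_i^-\}.$$

Let $p_{ij}=P(|\Delta_i|>2/K\mid Y_i\in D_j)$. The average of $\mu_i$ on $D_j$ is at most $2/K+p_{ij}$. If $j\le J$ and $K2^{-j}\ge a_i$, the event $a_i>b_i^-$ requires that band $j$ not fire at threshold $2/K$. For these bands,

$$p_{ij}\,P(a_i>b_i^-)\le p_{ij}(1-p_{ij})^K\le1/K.$$

The rest of $C(a_i)$ has length at most $a_i/K+2^{-J}$. Thus (4) gives

$$E\|V(\phi)-V^F(\phi)\|\le\zeta+\sum_i\big(4a_i/K+2^{-J}\big)\le18\zeta.\tag{5}$$

*Moving the detached cuts into $F_0$.* The pair $V^F(\phi)$ depends on the profiles in $F$ only through the law of $\bigwedge_{i\in F}\phi_i(X_i')$. Put $\bar a=\zeta^2/\Lambda$, and call $i\in F$ *thick* if $a_i\ge\bar a$. Divide the other variables of $F$ into groups with $\sum a_i<2\bar a$, all but at most one having $\sum a_i\ge\bar a$. The number of thick variables plus the number of groups is at most $4\Lambda/\bar a+1\le n_1$.

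For each group, let $\pi$ be the probability that its conjunction differs from $\mathbf 1$. Independently for each group, draw $e$ from the law of that conjunction conditioned on this event. Replace the group by a single profile equal to $e$ on $[0,\pi)$ and to $\mathbf 1$ elsewhere. Assign these new profiles and the thick profiles to distinct variables of $F_0$, and assign $\mathbf 1$ to all other variables of $F$. Call the result $\phi'$.

This system has the prescribed type. Indeed, it is obtained by permuting variables within $F$ and then changing only variables whose sides all contain $1/2$. Each $\phi_i'$ is $b_i^-$-local, since $b_i^-=1$ on $F_0$.

Averaged over the labels $e$, the pair $V^F(\phi')$ equals $V^F(\phi)$. Changing one label changes either component by at most the corresponding $\pi$. By the Efron–Stein inequality, the two variances sum to at most $\sum\pi^2\le8\bar a\Lambda=8\zeta^2$. So some choice of labels gives $\|V^F(\phi')-V^F(\phi)\|\le3\zeta$.

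Finally, apply (4) to $\phi'$, with widths one on $F_0$ and zero on $F\setminus F_0$. It gives $\|V(\phi')-V^F(\phi')\|\le\zeta$. Together with (5), this proves the lemma. ∎

There may still be $n$ variables to cut. The next result shows that a list of guesses whose length does not depend on $n$ coordinates all of them.

**Proposition 4** *With probability at least $0.9$, both of the following hold.*

*(a) For every $A\in\mathcal R_s$, some admissible $\gamma$ satisfies $\|V_h(A_\gamma)-V_h(A)\|\le0.2\epsilon$.*

*(b) Every admissible $\gamma$ satisfies $\|\hat V_\gamma-V_h(A_\gamma)\|\le0.1\epsilon$.*

*Proof.* We first prove that, for each fixed $A\in\mathcal R_s$,

$$E\min_{\gamma\text{ admissible}}\|V(A_\gamma)-V(A)\|=O(\zeta).\tag{6}$$

A guess whose sides are all empty is admissible, so the minimum is always at most $2$. Events of probability $O(\zeta)$ may therefore be discarded. By Lemma 3 we may condition on Step 1 and assume $\sum_ib_i\le B$. There are then at most $B/b_0$ wide variables.

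Take $\phi'$ from Lemma 3 and shrink its wide sides to the grid $T^{-1}\mathbb Z$, obtaining $\phi^0$. The lost volume is at most $2sB/(b_0T)\le2\zeta$.

Condition also on the colors. We construct $\phi^k$ from $\phi^{k-1}$ by replacing the profiles of the narrow variables of color $k$. Let $I_k$ be this set of variables, and put

$$W_k=\sum_{i\in I_k}b_i,\qquad d_k=V(\phi^0)-V(\phi^k),\qquad\chi_k(x)=\bigwedge_{i\notin I_k}\phi_i^{k-1}(x_i).$$

Choose $\lambda_k$ to be a grid vector within $1/T$ of $d_{k-1}$, and choose $e_{kr}=\chi_k(Z^{k,r})$. Give each $i\in I_k$ the profile selected by (3). The increment $z_k=V(\phi^k)-V(\phi^{k-1})$ satisfies $\|z_k\|\le2W_k$.

Given the data of the earlier colors, $\chi_k$ and $\lambda_k$ are fixed. Put $w(x)=\langle\lambda_k,(1,H(x))\rangle$, so that $|w|\le2$. For each $i\in I_k$, the summands of (3) are i.i.d. Since $\chi_k$ does not depend on $x_i$, their mean is

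$$\Phi_i(\varphi)=E\big[w(X)\,1\{\varphi(X_i)\wedge\chi_k(X)\ne0\}\ \big|\ X_i\in C(b_i)\big].$$

We use the following consequence of symmetrization and the maximal inequality for finite classes (Boucheron, Lugosi, and Massart 2013). If a class of functions is bounded by $2$ and has at most $\mathcal N$ restrictions to any $m$ points, then the expected supremum of empirical mean minus true mean is at most $4\sqrt{2\ln\mathcal N/m}$. Here $\mathcal N\le(m+1)^{2s}$, so the bound is at most $8b_0$. As $\phi_i^k$ maximizes (3),

$$E\,\Phi_i(\phi_i^k)\ge\Phi_i(\phi_i^0)-8b_0.\tag{7}$$

Next let $N(x)$ count the $i\in I_k$ with $x_i\in C(b_i)$. Compare the change in $1\{\chi_k(x)\ne0\}$ caused by inserting local profiles for all of $I_k$ with the sum of the changes caused by inserting each separately. They agree when $N(x)\le1$. Otherwise they differ by at most $N(x)\le N(x)(N(x)-1)$. Since $E[N(N-1)]\le W_k^2$, applying this to both the old and the new profiles gives

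$$\langle\lambda_k,z_k\rangle\ge\sum_{i\in I_k}b_i\big(\Phi_i(\phi_i^k)-\Phi_i(\phi_i^0)\big)-4W_k^2.\tag{8}$$

Expand the square of $d_k=d_{k-1}-z_k$ and use (7) and (8) to obtain

$$E\|d_k\|^2\le E\|d_{k-1}\|^2+12W_k^2+16b_0W_k+4W_k/T.$$

Averaging over the colors, $E\sum_kW_k^2\le b_0B+B^2/T\le2\zeta^2$. Also $\sum_kW_k\le B$ and $d_0=0$. Hence $E\|d_T\|^2\le44\zeta^2$.

With probability at least $1-\zeta^2$, the wide variables have distinct colors. Their profiles can then be specified by the $\psi_k$, so $\phi^T$ is the system of a guess, up to a null set. That guess is admissible by (P1) and (P2). This proves (6).

Choose $O(\epsilon^{-2})$ regions whose pairs form a $0.1\epsilon$-net of $V_h(\mathcal R_s)$. By (6), Lemma 2(a), Markov's inequality and a union bound, all of them are matched within $0.1\epsilon$ except with probability $O(\zeta/\epsilon^3)$. This is at most $0.05$ when $c$ is small, which proves (a). Hoeffding's inequality and a union bound over $\Gamma$ give (b) with failure probability at most $0.05$. ∎

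A direct implementation of Step 1 examines every variable. Even naming one influential variable takes $\log_2n$ bits. The next lemma recovers the large effects, together with a short tag for each variable concerned, without recovering the names.

**Lemma 5** *Let $Z^1,\dots,Z^N$ be uniform points of $S$, possibly dependent. For each variable $i$, let a row consist of probes $t_{i1},\dots,t_{iN}$ and an $\ell$-bit tag $\tau_i$. Suppose the rows are independent of each other and of $(Z^1,\dots,Z^N)$. Suppose each probe has a known density bounded by an integer $Q\ge2$. Put $\Delta_{ia}=\Delta_i(Z^a,t_{ia})$.*

*For $0<\kappa,\beta<1$, a number of sample points polynomial in $N,\ell,Q,1/\rho,1/\kappa,1/\beta$ suffices to produce, with probability at least $1-\beta$, a list of records with these properties:*

- *the records correspond to distinct variables, and include every $i$ with $\max_a|\Delta_{ia}|>\kappa$;*
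- *the record for $i$ contains $\tau_i$ and estimates of all $\Delta_{ia}$ accurate to $\kappa$.*

*The sample points are chosen nonadaptively, and each is uniformly distributed.*

*Proof.* Suppose first that every probe is uniform. Put $W=8N/(\beta\rho^2)$. By Lemma 2(b), with probability at least $1-\beta/4$,

$$\sum_a\Big[\sum_i\Delta_{ia}^2+\Big(\sum_i\Delta_{ia}\Big)^2\Big]\le W.\tag{9}$$

For a number $q\le\kappa$ to be chosen, call $i$ *loud* if $\max_a|\Delta_{ia}|>q$, and *quiet* otherwise. Under (9) there are at most $W/q^2$ loud variables, and $|\sum_{i\text{ quiet}}\Delta_{ia}|\le2W/q^2$ for every $a$.

Give each variable an independent uniform bucket $\pi_i\in\{1,\dots,M\}$ and independent fair bits $r_{i1},\dots,r_{i\ell}$. Form $2\ell+1$ partitions of the variables, according to the values of

$$\pi_i,\qquad(\pi_i,r_{ip}),\qquad(\pi_i,\,r_{ip}\oplus\tau_{ip}),\qquad p\le\ell.$$

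Each of these, taken separately, is a uniform assignment to $M'\in\{M,2M\}$ groups that is independent of the rows and base points. For every group $G$ of every partition and every $a$, estimate

$$H(Z^a[G\to t_{\cdot a}])-H(Z^a)$$

by averaging Bernoulli observations. Polynomially many suffice to make all the estimates accurate to $\kappa/12$ with probability at least $1-\beta/4$.

Fix a partition and an index $a$. By Lemma 2(c), the probability that some group effect differs from the sum of its individual effects by more than $\kappa/12$ is at most $144/(M\rho^2\kappa^2)$.

Given effects satisfying (9), the sum of the quiet effects in a group has mean at most $2W/(q^2M)$ in absolute value. Its fourth central moment is at most $q^2W/M'+3W^2/M'^2$. So if $M\ge48W/(q^2\kappa)$, the probability that some group has a quiet sum exceeding $\kappa/12$ in absolute value is at most

$$(24/\kappa)^4\,(q^2W+3W^2/M).$$

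Finally, two loud variables share a bucket with probability at most $W^2/(q^4M)$.

Choose first $1/q$ and then $M$ polynomially large, so that these probabilities, summed over all partitions and all $a$, total at most $\beta/2$. Outside the failure events, each group contains at most one loud variable. Its estimates are within $\kappa/4$ of that variable's effects, or within $\kappa/4$ of zero if it contains none.

Retain a bucket if one of its estimates, say the $a$th, exceeds $3\kappa/4$ in absolute value. This retains every required variable. A retained bucket contains a loud variable $i$ with $|\Delta_{ia}|>\kappa/2$. In each refined partition, the half of the bucket containing $i$ is the only half whose $a$th estimate exceeds $\kappa/4$ in absolute value. We therefore learn both $r_{ip}$ and $r_{ip}\oplus\tau_{ip}$, and hence the tag.

For general densities $p_{ia}\le Q$, replace each column $a$ by $Q$ columns. In row $i$, put $t_{ia}$ in a uniformly chosen one of them, and fill the others with independent draws from the density $(Q-p_{ia})/(Q-1)$. Every entry is now uniform. Append the chosen positions to the tag and apply the uniform case. ∎

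To use this lemma, we probe each variable at scales measured relative to a test point's own distance from the boundary. The unknown scale of a thin cut then never has to be found.

**Lemma 6** *Let $x$ be uniform and independent of the draws in Step 0. From $\mathrm{poly}(s/(\epsilon\beta))$ nonadaptive, uniformly distributed sample points, one can determine the admissible guesses and all the indicators $1\{x\in A_\gamma\}$. The failure probability, over all the randomness, is at most $3\beta$.*

*Proof.* Let $w$ be the least integer with $2^w\ge K/b_0+B(m+1)/\beta$. Define $j_i$ by $x_i\in D_{j_i}$. Give each variable $3w+2$ *slots*, with band indices

$$j=0,\dots,w\qquad\text{and}\qquad j=\max(0,j_i+d),\quad d=-w,\dots,w.$$

In each slot, request the effects of the probes $t_{ijr}$ at $Z^{0,r}$, and of the probes $u_{ijr}$ at $Z^{k,r}$ for every color $k$. If $u_{ijr}\in C(2^{-j-w})$, mark it as *lost* and request a fresh uniform probe instead. This makes $N=(3w+2)(K+Tm)$ requests per variable.

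Each slot has index $l$ with probability at most $2^{w-l}$. Given this index, a probe that is not lost has subdensity at most $2^{l+1}$, supported on bands $l,\dots,l+w-1$. Every request therefore has an explicit density bounded by $Q=w2^{w+1}+1$.

The tag of variable $i$ records:

- its color, whether $i\le n_0$, and the cell of the grid $T^{-1}\mathbb Z$ containing $x_i$;
- for each slot, whether $j\le J$, the number $\min(j,w)$, and $j-j_i$ clipped to $[-w,w+1]$;
- for each slot, which probes were lost, and the relative order of $x_i$, the fitting probes, and the endpoints of $C(2^{-j})$.

The tag length is polynomial and does not depend on $n$. The rows meet the independence conditions of Lemma 5. Apply that lemma with failure probability $\beta/2$ and accuracy

$$\kappa=\beta\rho/(8K^3N^2Q)\le1/(2K).$$

Also estimate every $H(Z^{k,r})$ to accuracy $\kappa$, with total failure probability $\beta/2$.

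*The comparisons in Steps 1 and 2 are reproduced.* A variable whose requested effects are all at most $1/(2K)$ in absolute value is correctly found to have no firing slot. So is a variable absent from the list. By Lemma 2(b), the expected number of variables with some requested effect above $1/(2K)$ in absolute value is at most $4K^2NQ/\rho$. Each involves at most $N$ comparisons with $\theta$ or $\theta_{kr}$. These thresholds are independent of the true effects, so each comparison falls within the estimation tolerance with probability at most $2K\kappa$. The total failure probability is at most $\beta$.

*The slots contain everything needed.* The variables $i\le n_0$ are known to be wide and need no observations. Among the others, a variable can affect admissibility or the membership of $x$ only if it is wide, or if it is narrow with $x_i\in C(b_i)$. Let $j_i^*$ be its least firing band.

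If $i$ is wide, then $2^{j_i^*}<K/b_0$, so this band occupies one of the fixed slots. We thus recognize all the wide variables. Their tags give their colors and the values $\psi_{c_i}(x_i)$ for every guess. In particular, we can decide admissibility.

Suppose instead that $i$ is narrow, with $b_i=2^{-j_i^\circ}$ and $x_i\in C(b_i)$. Then $j_i^\circ=j_i^*-\log_2K\le j_i$. By Lemma 3, the probability that any such variable has $x_i\in C(2^{-w}b_i)$, or loses a probe needed in Step 2, is at most $B(m+1)2^{-w}\le\beta$. Outside this event $j_i<j_i^\circ+w$, so both $j_i^\circ$ and $j_i^*$ occupy slots.

Among the variables that are not wide, these variables are then exactly those having a firing slot with $j-j_i\le\log_2K$. The least such offset identifies the slots of $j_i^*$ and $j_i^\circ$. The observations $o_{ir}$ and the recorded order determine, for every guess, the value at $x_i$ of the profile selected by (3).

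Every other profile equals $\mathbf 1$ at $x_i$. Taking the conjunction gives $1\{x\in A_\gamma\}$. ∎

We can now state the main results. Let $\Pi=(2s/\epsilon)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Operation counts exclude the computation of $\hat g$. They assign unit cost to elementary real operations and to draws from the explicit one-dimensional distributions above.

**Theorem 7** *Let $f:[0,1]^n\to\mathbb R$ be measurable and assume (1). From at most $\Pi\ln(2/\alpha)$ sample points, each replicated $R$ times, one can compute a finite set $\hat{\mathcal K}$ such that*

$$P\big(\operatorname{dist}_{\mathrm{Hausdorff}}(\hat{\mathcal K},\mathcal K_s)\le\omega+2\epsilon\big)\ge1-\alpha.$$

*The points are chosen nonadaptively, and each is uniformly distributed. The computation takes at most $(n\Pi+2^\Pi)\ln^2(2/\alpha)$ operations.*

*Proof.* Apply Lemma 6 to each test point of Step 4, using the same draws from Step 0 and $\beta=1/(30N_0)$. With probability at least $0.9$, this reproduces the output of PSP exactly. By Proposition 4, the result is within Hausdorff distance $0.3\epsilon$ of $V_h(\mathcal R_s)$ with probability at least $0.8$.

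Keep $\hat y$ and repeat independently $O(\ln(2/\alpha))$ times. With probability at least $1-\alpha/2$, more than half of the outputs have this accuracy. Select an output within $0.6\epsilon$ of more than half of the outputs. It is within $0.9\epsilon$ of $V_h(\mathcal R_s)$, and Lemma 1 completes the error bound.

Preparing the sample points of one repetition takes $n\,\mathrm{poly}(s/\epsilon)$ operations. The guesses are processed using only the records, in $2^{\mathrm{poly}(s/\epsilon)}$ operations. ∎

Theorem 7 thus tells the user, up to its stated error, whether *any* partitioning scheme can leave $s$ boxes with a desired volume and concentration. If one can, the next theorem finds such boxes.

**Theorem 8** *Under the assumptions of Theorem 7, one can compute $O(\epsilon^{-2})$ explicit systems of the prescribed type, each with an estimate of its pair, such that the following holds with probability at least $1-\alpha$. Every estimate is accurate to $\omega+2\epsilon$, and for every $A\in\mathcal R_s$ some listed region $\hat A$ satisfies*

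$$|\nu(\hat A)-\nu(A)|\le\epsilon,\qquad|\nu(\hat A\cap L)-\nu(A\cap L)|\le\omega+2\epsilon.$$

*The procedure uses at most $\Pi\,n\ln^2(2n)\ln(2/\alpha)$ sample points, each replicated $R$ times, and at most $\big(\Pi\,n^2\ln^2(2n)+2^\Pi n\big)\ln^2(2/\alpha)$ operations.*

*Proof.* Estimate each of the at most $n(J+1)K$ screening effects from $O(K^2\ln(nJK/\zeta))$ observations. Then all are accurate to $1/(2K)$ with probability at least $1-\zeta$. Let a band fire when an estimate exceeds $3/(2K)$ in absolute value. On the accuracy event, $b_i^-\le b_i\le b_i^+$ for every $i$.

In Step 2, let $o_{ir}$ be a fresh Bernoulli observation with mean $H(Z^{k,r}[i\to u_{ir}])$. The widths are still independent of the colors and the fitting data. The summands of (3) have the same conditional distribution as before. So the proof of Proposition 4(a) applies, with one more discarded event of probability $\zeta$.

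Pool the admissible systems from $O(\ln(2/\alpha))$ independent runs. With probability at least $1-\alpha/4$, they match every pair in $V_h(\mathcal R_s)$ within $0.2\epsilon$. Estimate all their pairs to $0.1\epsilon$ on a fresh common sample, with failure probability $\alpha/4$. Cover $[0,1]^2$ by squares of diameter $0.1\epsilon$, and keep one system for each square containing an estimate. Every pair in $V_h(\mathcal R_s)$ is now matched within $0.5\epsilon$. Since $|1_{\hat A}-1_A|\le1$, Lemma 1 gives the stated errors.

Each sample point takes $O(n)$ operations to prepare. Forming and testing the systems takes $2^{\mathrm{poly}(s/\epsilon)}\ln^2(2/\alpha)$ operations per variable. ∎

In particular, suppose some partitioning scheme leaves $s$ boxes with total volume $v>\epsilon$ and concentration $\mathscr C$. Theorem 8 returns at most $s$ separable boxes with volume at least $v-\epsilon$ and concentration at least $\mathscr C-(\omega+3\epsilon)/v$.

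**Corollary 9** *Let $S$ be a product of bounded intervals and finite ordered sets, with the uniform probability measure, and assume (1). Within the budget of Theorem 7, one can estimate $\inf_{A\in\mathcal R_s}\nu(A\triangle L)$ to accuracy $O(\omega+\epsilon)$. Within the budget of Theorem 8, one can find a region in $\mathcal R_s$ attaining it to that accuracy. Each statement holds with probability at least $1-\alpha$.*

*Proof.* Transfer the problem to $[0,1]^n$ by the coordinatewise quantile maps. They are monotone, so each system in $S$ pulls back to a system of the same type with the same pair.

Conversely, let $F_i$ be the distribution function of coordinate $i$. Draw independent uniform $U_i\in[0,1]$, and map $S$ into the cube by

$$x_i\mapsto F_i(x_i-)+U_i\big(F_i(x_i)-F_i(x_i-)\big).$$

This map is also monotone. It sends a uniform point of $S$ to a uniform point of the cube, which the quantile maps almost surely send back. A system in the cube therefore pulls back to a random system in $S$ of the same type and with the same expected pair. Hence every affine function of the pair has the same optimal value in both spaces.

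The symmetric difference is such a function, and $\nu(L)$ is the largest second coordinate in $\mathcal K_s$. This proves the first statement.

For the second, pull back the system of Theorem 8 with the best estimated symmetric difference. Its excess over the optimum is nonnegative with mean $O(\omega+\epsilon)$. The excess is therefore at most twice its mean with probability at least $1/2$. Draw $O(\ln(2/\alpha))$ pullbacks and choose the best on a fresh sample. ∎

## 4 TEST PROBLEMS AND LOWER BOUNDS

Three families of test problems show which features of these results are unavoidable. In each, $s=1$, $\delta=0.1$, and there is no noise. The function $f$ is zero on a set of volume at least $1/4$ and one elsewhere. That set is $L$, and $\omega=0$ when $\eta=0$.

**Theorem 10** *Let $n\ge4$, and consider algorithms that succeed with probability at least $3/4$ on every such function.*

*(a) Returning a set $\hat A$ with $\nu(\hat A\triangle L)\le1/20$ requires a budget of at least $n/6-1$ evaluations, even when $L$ is a box in $[0,1]^n$.*

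*(b) In dimension $n+1$, estimating $\inf_{A\in\mathcal R_1}\nu(A\triangle L)$ to accuracy $1/20$ from independent uniform points requires at least $\sqrt n/2$ points.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm estimates $\mathcal K_1$ to Hausdorff distance $\epsilon$ in a number of bit operations polynomial in $n$ and $1/\epsilon$.*

*Proof.* (a) For $\tau\in\{0,1\}^n$, let $A_\tau$ have $i$th side $[0,1-1/n]$ or $[1/n,1]$, according to $\tau_i$. Its volume is $(1-1/n)^n\ge1/4$. Greedy selection and Hoeffding's inequality give at least $e^{n/8}$ strings at pairwise Hamming distance at least $n/4$. For any two of them,

$$\nu(A_\tau\triangle A_{\tau'})\ge\tfrac12\big(1-e^{-1/4}\big)>\tfrac1{10}.$$

Given its random seed, an algorithm making $N$ evaluations has at most $2^N$ outputs. Each is correct for at most one of these strings. Thus $2^N\ge\frac34e^{n/8}$, which gives the bound.

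(b) Add a variable $x_0$ and compare two random instances. In the first, $L=[0,1]\times A_\tau$ for a uniform string $\tau$, so the infimum is zero. In the second, divide the range of $x_0$ into $M$ equal intervals and use an independent uniform string on each.

Call $i\ge1$ *active* at $x$ if $x_i\notin[1/n,1-1/n]$. In both instances, a point with $k$ active variables belongs to $L$ with probability $2^{-k}$. Exactly one variable is active with probability $2(1-2/n)^{n-1}\ge1/4$. In the second instance, every fixed box therefore has expected error at least $1/8$. Its error is a sum of $M$ independent terms in $[0,1/M]$. A finite net of boxes then shows that the infimum exceeds $1/10$ with probability tending to one as $M\to\infty$.

Given $N$ sample points, the labels have the same law in both instances unless two points share an active variable or an interval of $x_0$. This has probability at most $2N^2/n+N^2/M$. A successful estimator forces the total variation distance to be at least $1/2-o(1)$ as $M\to\infty$. Hence $N\ge\sqrt n/2$.

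(c) Given a graph on $n$ vertices, let $L$ consist of the points for which $\{i:x_i\le1/n\}$ is an independent set. Consider the criterion

$$n^{-2}\nu(A)-\nu(A\setminus L),$$

which is linear in the pair. By the rounding argument in Corollary 9, its maximum is attained by a box whose sides are $[0,1/n]$, $(1/n,1]$ or $[0,1]$. Let $I$ be the set of variables whose side contains $[0,1/n]$.

If $I$ contains an edge, then $\nu(A\setminus L)\ge n^{-2}\nu(A)$ and the criterion is nonpositive. Otherwise $A\subseteq L$, and the largest possible volume is $(1-1/n)^{n-|I|}$. The maximum is therefore $n^{-2}(1-1/n)^{n-k}$, where $k$ is the independence number of the graph. Consecutive values differ by at least $n^{-3}/4$. So an estimate of $\mathcal K_1$ with $\epsilon=n^{-3}/12$ determines $k$, which is NP-hard to compute. ∎

## 5 CONCLUSIONS

For any measurable objective on a hyper-rectangle, the best performance of $s$ remaining boxes can be assessed to additive error $\omega+2\epsilon$ from a number of sample points that does not depend on the dimension. Constructing the boxes needs linearly many evaluations, and nearly linearly many suffice. These results bear on both questions raised for PBnB. One procedure competes with every axis-parallel partitioning scheme, and dependent sampling achieves what independent uniform sampling cannot.

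The result is theoretical. The polynomial $\Pi$ has large degree, we report no numerical experiments, and the additive guarantee says little about regions of volume below $\omega+\epsilon$. It remains open whether the sample size can be made practical, and whether the running time can be made polynomial in $s$ for fixed $\epsilon$.
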